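# Temporal Parallelization of Log-Concave Bayesian Smoothers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that smoothing in linear state-space models with log-concave noise can be parallelized in time at nearly the cost of Kalman smoothing. Let $n$ be the number of time steps and $d$ the dimension. Suppose that a fixed fraction of the variance of each noise component is Gaussian. Then $\operatorname{polylog}(nd/\varepsilon)$ runs of a Kalman smoother produce a trajectory within expected total variation distance $\varepsilon$ of the exact smoothing distribution. For Laplace, Huber, logistic and similar noises, which have no Gaussian part, we obtain span $d^2$ and work $nd^3$ up to polylogarithmic factors. The data are assumed to come from the model, but the system matrices are arbitrary. Both results follow from a bound of independent interest: with high probability, the exact posterior covariance is at most a polylogarithmic multiple of the Kalman covariance, in all directions at once.

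## I. Introduction

Särkkä and García-Fernández [1] expressed Bayesian filtering and smoothing as prefix sums, which reduces the span of the Kalman smoother from linear to logarithmic in the number of measurements. Their associative operator is defined for every state-space model. It yields an algorithm, however, only when its elements have a finite representation, as in Gaussian and finite-state models [2]. They proposed reaching non-Gaussian models by iterating the Kalman smoother. This leaves a basic question: can a small number of Kalman smoother runs recover the true non-Gaussian posterior?

We study this question for linear models with log-concave noise, the standard class for robust and sparse smoothing [3]. There are two difficulties. The posterior has dimension of order $nd$, so any polynomial dependence of the iteration count on the dimension destroys the logarithmic span. Also, the posterior need not be strongly log-concave, and for some data it is flat over very long distances.

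Existing parallel methods do not settle the question. Iterated linearization [4] returns a Gaussian approximation. Parallel particle and importance smoothers [5], [6] are consistent, but importance weights deteriorate with the state dimension, and the error bound in [5] is polynomial in $n$ under bounded weights. The closest work is that of Corenflos and Särkkä [7], whose Markov chain has the exact posterior as its invariant law and logarithmic span per iteration. To our knowledge, no bound on its number of iterations is known. Chan [8] gives an exact rejection sampler for scalar states with Gaussian dynamics. General log-concave samplers achieve polylogarithmically many rounds [9], or subpolynomially many queries [10], when the target is assumed to be well conditioned. Bounds for related Gibbs samplers are dimension-free under strong convexity [11] and polynomial in the problem size for the lasso [12].

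Our contribution has three parts.

1. We prove that the posterior is well conditioned, relative to the Kalman covariance, for all but a small fraction of the data generated by the model (Theorem 2).
2. For arbitrary log-concave noise with a Gaussian component, we prove that a Gibbs sampler converges from a cold start in polylogarithmically many Kalman smoother runs (Theorem 5). The count is polylogarithmic in $d$ as well as in $n$.
3. For nonsmooth noise such as Laplace noise, we give a smoother with polylogarithmic span in $n$ and nearly the work of the Kalman smoother (Theorem 6).

No stability, observability, mixing or invertibility condition is used.

Section II defines the model and collects the tools. Section III states the covariance bound, and Section IV presents the smoothers. Section V gives examples, and Section VI discusses limitations. The proofs are in the appendices.

## II. Background

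### A. Smoothing with log-concave noise

We consider the model
$$x_k=F_kx_{k-1}+G_kq_k,\qquad y_k=H_kx_{k-1}+J_kq_k,\qquad k=1,\dots,n,\tag{1}$$
where $x_0=0$ and all vectors have dimension at most $d$. The matrices are known and otherwise arbitrary. The usual form, in which $y_k$ measures $x_k$, is obtained by substitution. A random initial state is included in $q_1$, and known inputs can be subtracted.

The stacked noise $w=(q_1,\dots,q_n)\in\mathbb R^N$, $2\le N\le nd$, has independent scalar components with densities $e^{-v_i}$, where each $v_i$ is convex. We normalize them to mean zero and variance one. The law of $w$ is $\mu=e^{-V}$, with $V(w)=\sum_iv_i(w_i)$.

**Definition 1.** The noise is *$\beta$-regular*, $\beta\ge1$, if each $v_i$ is finite and its right derivative satisfies
$$|v_i'(s)-v_i'(t)|\le\beta\quad\text{whenever }|s-t|\le1.$$
It has a *Gaussian component* $\sigma\in(0,1]$ if $w_i=\zeta_i+\sigma\gamma_i$, where $\zeta_i$ is log-concave and $\gamma_i$ is an independent standard Gaussian.

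Regularity allows kinks and linear pieces. A Gaussian component gives $0\le v_i''\le\sigma^{-2}$, and hence regularity with $\beta=\sigma^{-2}$. Neither condition gives a positive lower bound on $v_i''$.

Write the stacked measurements as $y=Bw$, and let $\Pi$ be the orthogonal projector onto $L=\ker B$. The posterior $\pi_y$ of $w$ is the normalized restriction of $e^{-V}$ to the slice $w+L$. For Gaussian noise it is $\mathrm N(B^+y,\Pi)$, so applying the pseudoinverse $B^+$ is one run of the Kalman disturbance smoother. The trajectory is recovered from $w$ by one linear scan.

We call an algorithm an *$\varepsilon$-smoother* if its output $\hat w$ satisfies
$$\mathbb E_y\,\big\|\operatorname{law}(\hat w\mid y)-\pi_y\big\|_{\rm TV}\le\varepsilon,\tag{2}$$
where $y$ follows (1). The left side equals the distance between the laws of $(y,\hat w)$ and $(y,w)$. Therefore, using an algorithm designed for another noise law $\mu'$ adds at most $2\|\mu-\mu'\|_{\rm TV}$ to the error.

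Arithmetic is exact. Evaluating $v_i$ and drawing from a scalar log-concave law have unit cost. We take $\varepsilon\le1/2$ and write
$$\Lambda=\log(nd\beta/\varepsilon).$$
The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

### B. Log-concave distributions

We use the following known facts.

**Low dimensions** [13], [14]. Marginals and linear conditionals of log-concave laws are log-concave. A log-concave density $\varrho$ on $\mathbb R$ with mean $\bar t$ and standard deviation $s$ satisfies $\varrho(t)\le Cs^{-1}e^{-c|t-\bar t|/s}$, and $\varrho\ge c/s$ on $[\bar t-cs,\bar t+cs]$. By unimodality,
$$\varrho(t')\ge c\,\varrho(t)\quad\text{if $t'$ lies between $t$ and a point of }[\bar t-cs,\bar t+cs].\tag{3}$$
Its Cheeger constant is at least $c/s$, and $\operatorname{Var}h\le Cs^2\,\mathbb Eh'^2$. A log-concave density on $\mathbb R^2$ with zero mean and identity covariance is at most $Ce^{-c\|z\|}$.

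**Klartag's bound** [15]. The Poincaré constant $C_P$ is the best constant in $\operatorname{Var}f\le C_P\,\mathbb E\|\nabla f\|^2$. For a log-concave law in dimension at most $N$ with covariance $\Sigma$,
$$C_P\le C\|\Sigma\|\log N.\tag{4}$$

**Bochner's identity** [16]. Let $e^{-U}$ be a probability density, with $U$ convex and smooth and all derivatives of order at least two bounded. For a vector field $\psi$, put $\nabla^*\psi=\langle\nabla U,\psi\rangle-\operatorname{div}\psi$. Then
$$\mathbb E[h\nabla^*\psi]=\mathbb E\langle\nabla h,\psi\rangle,\qquad \mathbb E(\nabla^*\psi)^2=\mathbb E\big[\operatorname{tr}((\nabla\psi)^2)+\psi^\top\nabla^2U\,\psi\big].\tag{5}$$
Let $\mathsf P_t$ be the semigroup generated by $-\nabla^*\nabla$. For $T\le\infty$, the field $\psi=\int_0^T\nabla\mathsf P_tf\,\mathrm dt$ satisfies $\nabla^*\psi=f-\mathsf P_Tf$ and
$$\mathbb E\big[\|\nabla\psi\|_F^2+\psi^\top\nabla^2U\,\psi\big]\le\operatorname{Var}f,\qquad\mathbb E\|\psi\|^2\le C_P\operatorname{Var}f.\tag{6}$$
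If $|f|\le1$, then $\|\psi\|^2\le2T$ pointwise, because $\|\nabla\mathsf P_tf\|\le(2t)^{-1/2}$. For $T=\infty$ we call $\psi$ the *field of $f$*. It satisfies $\operatorname{Cov}(f,h)=\mathbb E\langle\psi,\nabla h\rangle$.

## III. Conditioning of the smoothing distribution

Since the Kalman smoother is the best linear estimator, $\mathbb E\operatorname{Cov}(w\mid y)\preceq\Pi$. This controls each fixed direction. A sampler, however, is slowed down by the worst direction, which depends on the data. The next theorem controls all directions simultaneously.

**Theorem 2.** *Let the noise be $\beta$-regular, let $B$ be any matrix, and let $0<\delta\le1/2$. With probability at least $1-\delta$ over $y=Bw$,*
$$\operatorname{Cov}(w\mid y)\preceq C\beta\log^5(N/\delta)\,\Pi.$$
*On this event, the Poincaré constant of $\pi_y$ is at most $C\beta\log^6(N/\delta)$.*

The proof is in Appendix A. It uses covariance representations in the manner of Helffer and Sjöstrand [17], and trace powers and third moments in the manner of Eldan [18]. The additional step is to apply a scalar Poincaré-type inequality to the true noise, one component at a time, while the posterior moves with it.

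**Remark 3.** The trajectory is linear in $w$. Hence, on the same event, the exact joint covariance of $x_{1:n}$ given $y$ is at most $C\beta\log^5(N/\delta)$ times the joint smoothing covariance of the Gaussian model.

## IV. Parallel log-concave smoothers

### A. Orthogonal scan

We first describe a form of the parallel Kalman smoother that allows singular matrices and produces a basis adapted to the time axis. Orthogonal forms of the smoother go back to Paige and Saunders [19]; see [20] for a parallel one.

Pad $n$ to a power of two, at least two, and set $F_1=H_1=0$, which does not change the model. For a dyadic interval $I=(j,k]$, let $\mathbb R^I$ be the space of its noise coordinates. Define two subspaces of $\mathbb R^I$:

- $\mathcal K_I$ contains the noises that give zero measurements on $I$ for some initial state $x_j$.
- $\mathcal L_I$ contains the noises that give zero measurements on $I$ and $x_k=0$ when $x_j=0$.

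If $I'$ and $I''$ are the halves of $I$, then
$$\mathcal L_{I'}\oplus\mathcal L_{I''}\ \subseteq\ \mathcal L_I\ \subseteq\ \mathcal K_I\ \subseteq\ \mathcal K_{I'}\oplus\mathcal K_{I''}.\tag{7}$$
For a single time step, the first and last spaces are read as $\{0\}$ and $\mathbb R^I$. Let $\mathcal W_I$, $\mathcal U_I$ and $\mathcal C_I$ be the orthogonal complements in the three inclusions, from left to right.

**Lemma 4.** *The dimensions of $\mathcal W_I,\mathcal U_I,\mathcal C_I$ sum to at most $4d$, and*
$$\mathcal K_I=\mathcal U_I\oplus\bigoplus_{J\subseteq I}\mathcal W_J,\qquad L^\perp=\bigoplus_I\mathcal C_I.$$
*Let $w^*$ be the true noise. Orthonormal bases of these spaces, and the numbers $\xi_a=\langle a,w^*\rangle$ for all basis vectors $a$ of the $\mathcal C_I$, can be computed from the data with $O(nd^3\log n)$ work. The computation takes $O(\log n)$ rounds of operations on matrices of size $O(d)$.*

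The proof is in Appendix B. We have $B^+y=\sum_a\xi_aa$ and $\Pi z=z-\sum_a\langle a,z\rangle a$, with sums over the bases of the $\mathcal C_I$. After the scan, each application of $\Pi$ therefore has work $O(nd^2\log n)$ and span $O(\log(nd))$.

### B. Noise with a Gaussian component

Given $\zeta$, the model is linear and Gaussian. This suggests the Gibbs sampler in Fig. 1, which is of the type introduced in [21], with the simulation smoother of [22] as its Gaussian step. It is also closely related to the split Gibbs sampler [11]. Let $\nu_i$ be the law of $\zeta_i$ conditioned on $[-R,R]$, where $R=C\Lambda$.

```
ζ ← 0
repeat M times:
    draw γ ~ N(0, I)
    w ← B⁺y + Π(ζ + σγ)                          // one Kalman smoother run
    for each i:                                  // in parallel
        draw ζ_i from the law ∝ exp(−(w_i − t)²/(2σ²)) ν_i(dt)
return w
```
*Fig. 1. Smoother for noise with a Gaussian component.*

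**Theorem 5.** *Let the noise have a Gaussian component $\sigma$, and put $\beta=\sigma^{-2}$. The algorithm in Fig. 1 is an $\varepsilon$-smoother for*
$$M=\lceil C\sigma^{-16}\Lambda^{27}\rceil.$$
*After the scan of Lemma 4, its total span is $(\Lambda/\sigma)^{O(1)}$ and its total work is $nd^2(\Lambda/\sigma)^{O(1)}$.*

The proof is in Appendix C. Two coupled copies of the chain never move apart. They could fail to approach each other only along a direction in which the potential stays flat, and Theorem 2 excludes such directions.

### C. Regular noise

Without a Gaussian component, we pass a sample up the tree of the scan. We start from the prior and impose the constraints $\langle a,w\rangle=\xi_a$ one at a time within each interval. After each constraint, Metropolis moves at all time scales restore equilibrium, as in multigrid Monte Carlo [23].

While $I$ is being processed, its *free vectors* are the basis vectors of $\mathcal U_I$, those of $\mathcal W_J$ for $J\subseteq I$, and those of $\mathcal C_I$ that have not yet been imposed. Number the basis vectors of each tree node from $1$ to at most $4d$. Free vectors with the same level and number form a *class*. There are $\chi=4d(1+\log_2n)$ classes, some possibly empty. The vectors within a class have disjoint supports.

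```
draw w from the prior μ
for each level, from the leaves to the root:
    for each interval I of that level:           // in parallel
        for each basis vector a of C_I:
            w ← w + (ξ_a − ⟨a, w⟩) a
            repeat M times:
                choose a class uniformly at random
                for each free vector e in it:    // in parallel
                    draw t uniformly from [−η, η]
                    set w ← w + te with probability
                        ½ min{1, exp(V(w) − V(w + te))}
return w
```
*Fig. 2. Smoother for regular noise.*

**Theorem 6.** *Let the noise be $\beta$-regular. There are $\eta=(\beta\Lambda)^{-O(1)}$ and $M=d(\beta\Lambda)^{O(1)}$, depending only on $n,d,\beta,\varepsilon$, for which the algorithm in Fig. 2 is an $\varepsilon$-smoother. Including the scan, its span is $d^2(\beta\Lambda)^{O(1)}$ and its work is $nd^3(\beta\Lambda)^{O(1)}$.*

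The proof is in Appendix D.

### D. Additional aspects

The iteration bound in Theorem 5 does not use the time structure. It holds for every linear model $y=Bw$, with $N$ in place of $nd$. Any exact least-squares solver for a spatial or spatio-temporal model thus gives a posterior sampler with polylogarithmic overhead.

Some misspecification is also allowed. If the true law of $y$ has density at most $e^{\Gamma}$ relative to the model, it suffices to replace $\varepsilon$ by $\varepsilon e^{-\Gamma}$. This increases $\Lambda$ by $\Gamma$.

## V. Examples

Consider the constant-velocity tracking model of [1]. Suppose that each process noise component is Laplace plus Gaussian and each measurement error is uniform plus Gaussian, in fixed proportions. Theorem 5 then applies, with an iteration count independent of the sampling period and of the noise intensities. It remains valid when these parameters make the memory of the filter as long as the record.

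Pure Laplace, logistic and Huber noises with fixed shape have $\beta=O(1)$ and fall under Theorem 6. So does the stochastic volatility model after taking logarithms of squared observations. Its measurement noise has density proportional to $\exp(t/2-e^t/2)$. Continuing the potential linearly beyond $e^t=C\log(N/\varepsilon)$ changes $\mu$ by less than $\varepsilon/4$ and gives $\beta=O(\log(N/\varepsilon))$.

Theorem 2 cannot hold for all data. Take Laplace noise and observe the differences $w_i-w_{i-1}$, so that $L$ is spanned by $(1,\dots,1)$. If half of the $w_i$ equal $1$ and half equal $-1$, the posterior density is maximal on a segment of length $2\sqrt N$. Its variance along $L$ is then at least $cN$, whereas the Kalman variance is one.

## VI. Conclusion and Discussion

We have shown that the temporal parallelism of the Kalman smoother extends to the full posterior of linear models with log-concave noise that is regular or has a Gaussian component. The overhead is polylogarithmic in the record length and the inverse accuracy, and it does not depend on the system matrices.

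These are complexity results. The exponents are large and have not been optimized, and no numerical performance is claimed. The guarantee (2) is an average over the data. A filtering distribution is obtained by smoothing a prefix, but computing all $n$ of them in this way multiplies the work by $n$. The proofs do not cover dependent noise components beyond linear mixing, or hard constraints without a Gaussian component. It also remains open whether the span in Theorem 6 can be made polylogarithmic in $d$ at the same work.

## Appendix A

This appendix proves Theorem 2. Here and in Appendix D, we only use that the means lie in $[-1,1]$ and the variances in $[1/2,2]$.

We may assume that each $v_i$ is smooth, with bounded derivatives of order at least two. Indeed, convolve $v_i$ with a narrow, symmetric, smooth kernel of compact support and renormalize. This preserves convexity and regularity. As the kernel shrinks, the prior converges in total variation, and the covariance on each slice converges by dominated convergence.

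### A. Two scalar inequalities

For every smooth $F$,
$$\mathbb E_{\mu_i}F^2\le C\,\mathbb E_{\mu_i}\big[v_i''F^2+F'^2\big],\qquad\mu_i=e^{-v_i}.\tag{8}$$
To see this, note that (5) gives $\mathbb EF=\mathbb E[(w_i-\mathbb Ew_i)\nabla^*F]$, and hence $(\mathbb EF)^2\le2\,\mathbb E[F'^2+v_i''F^2]$. Adding the scalar Poincaré inequality proves (8).

Next, let $\varrho$ be a log-concave density with standard deviation $s$. Let $D\ge0$ have integral at most $\beta$ on every unit interval. Then
$$\mathbb E_\varrho\big[D\,(h-\mathbb E_\varrho h)^2\big]\le C\beta(s+s^2)\,\mathbb E_\varrho h'^2.\tag{9}$$
For the proof, assume $\mathbb E_\varrho h=0$ and put $\ell=\min(1,cs)$. By (3), each $t$ is an endpoint of an interval of length $\ell$ on which $\varrho\ge c\varrho(t)$. Hence
$$h(t)^2\varrho(t)\le C\int_{t-\ell}^{t+\ell}\big(h^2/\ell+\ell h'^2\big)\varrho.$$
Multiplying by $D(t)$ and integrating gives $\mathbb E[Dh^2]\le C\beta\,\mathbb E[h^2/\ell+\ell h'^2]$. The Poincaré inequality now yields (9).

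### B. Response of the posterior to one noise component

For $r\in\mathbb R^N$, let $\mathbb E_r$ denote expectation over $u\in L$ with density proportional to $e^{-V(r+u)}$. Write
$$\tilde u=u-\mathbb E_ru,\quad\Sigma(r)=\mathbb E_r\tilde u\tilde u^\top,\quad s_i^2=\Sigma_{ii},\quad s_*=\max_is_i,$$
$$g_i=v_i'(r_i+u_i),\quad\tilde g_i=g_i-\mathbb E_rg_i,\quad D_i=v_i''(r_i+u_i).$$
The matrix $\Sigma(r)$ is the posterior covariance on the slice $r+L$. For a fixed function $h$, we have $\partial_{r_i}\mathbb E_rh=-\mathbb E_r[h\tilde g_i]$. If the coordinate vector $e_i$ is orthogonal to $L$, then $\Sigma e_i=0$, and we omit such $i$ from all sums.

Let $\varrho_i$ be the density of $u_i$, and define the vector
$$\tau_i(r;t)=\frac{\mathbb E_r[\tilde u\,1\{u_i>t\}]}{\varrho_i(t)}.$$
Inside expectations, $\tau_i$ is evaluated at $t=u_i$. Fubini's theorem gives
$$\operatorname{Cov}_r(u,h(u_i))=\mathbb E_r[\tau_ih'(u_i)],\qquad\mathbb E_r\tau_i=\Sigma e_i.\tag{10}$$
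We claim that, for every $\theta\in\mathbb R^N$,
$$\mathbb E_r\langle\theta,\tau_i\rangle^2\le Cs_i^2\,\theta^\top\Sigma\theta,\tag{11}$$
$$\sum_i\mathbb E_r\big[D_i\langle\theta,\tau_i\rangle^2\big]\le\theta^\top\Sigma\theta,\tag{12}$$
$$\mathbb E_r\langle\theta,\partial_{r_i}\tau_i\rangle^2\le C\beta(s_i+s_i^2)\,\mathbb E_r\big[D_i\langle\theta,\tau_i\rangle^2\big].\tag{13}$$

For (11), apply Cauchy–Schwarz and the scalar Poincaré inequality to (10), and take the supremum over $h'$.

For (12), let $\psi$ be the field of $\langle\theta,u\rangle$ on $L$. Comparison with (10) shows that $\langle\theta,\tau_i\rangle=\mathbb E_r[\psi_i\mid u_i]$. By (6), $\sum_i\mathbb E_r[D_i\psi_i^2]\le\theta^\top\Sigma\theta$, and Jensen's inequality gives (12).

For (13), fix $i$, drop it from the notation, and let a dot denote $\partial_{r_i}$ at fixed $t$. The function $\phi(t)=\mathbb E_r[u\mid u_i=t]$ does not depend on $r_i$, because the $i$th factor of the density is constant under this conditioning. Put
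$$J(t)=\tau(t)\varrho(t)=\int_t^\infty(\phi-\mathbb E_ru)\varrho.$$
We have $\dot\varrho=-\tilde g\varrho$, and (10) gives $\partial_{r_i}\mathbb E_ru=-\mathbb E_r[D\tau]$. Differentiating and integrating by parts,
$$\dot J(t)=\mathbb E_r[D\tau]\int_t^\infty\varrho+\int_t^\infty J'\tilde g=-J(t)\tilde g(t)-\int_t^\infty\big(D\tau-\mathbb E_r[D\tau]\big)\varrho.$$
Since $\dot\tau\varrho=\dot J+J\tilde g$, the first term cancels. Thus, for compactly supported $h'$,
$$\mathbb E_r[\dot\tau h']=-\mathbb E_r[D\tau\,(h-\mathbb E_rh)].$$
Cauchy–Schwarz with weight $D$, followed by (9) and the supremum over $h'$, proves (13).

### C. Derivatives of the covariance

On $L$, put $z=\Sigma^{-1/2}\tilde u$ and $M_i=\mathbb E_r[zz^\top\tilde g_i]$. Then
$$\partial_{r_i}\Sigma=-\Sigma^{1/2}M_i\Sigma^{1/2}.$$
We show that every unit vector $\theta\in L$ satisfies
$$\sum_is_i^2\|M_i\theta\|^2\le C\beta(1+s_*^2)\log N.\tag{14}$$

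Apply the density bounds of Section II-B to $\tilde u_i/s_i$ and to any one orthogonal coordinate of $z$. Since $v_i''$ has integral at most $\beta$ on unit intervals, both $\mathbb E_rD_i$ and $\|\mathbb E_r[D_izz^\top]\|$ are at most
$$C\int v_i''(r_i+\mathbb E_ru_i+s_it)\,e^{-c|t|}\,\mathrm dt\le C\beta(1+1/s_i)=:b_i.$$
If $\psi^h$ is the field of $h$, then $\mathbb E_r[h\tilde g_i]=\mathbb E_r[D_i\psi^h_i]$. Cauchy–Schwarz and (6) give
$$\sum_ib_i^{-1}\big(\mathbb E_r[h\tilde g_i]\big)^2\le\operatorname{Var}_rh,\tag{15}$$
which extends by density to all square-integrable $h$.

Now let $\psi$ be the field of $\langle\theta,z\rangle$ in the coordinates $z$, and put $\omega=\Sigma^{1/2}\psi$. The covariance of $z$ is the identity, so (4) and (6) yield
$$\mathbb E_r\|\psi\|^2\le C\log N,\qquad\sum_i\mathbb E_r[D_i\omega_i^2]\le1.$$
Testing $\psi$ against the components of $z\tilde g_i$ gives
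$$M_i\theta=\mathbb E_r[\psi\tilde g_i]+\mathbb E_r[zD_i\omega_i].$$
For the first term, apply (15) to each component of $\psi$. The squared norm of the second term is at most $b_i\,\mathbb E_r[D_i\omega_i^2]$, by Cauchy–Schwarz. Hence $\sum_ib_i^{-1}\|M_i\theta\|^2\le C\log N$. Since $s_i^2b_i\le C\beta(1+s_*^2)$, this proves (14).

Let $p\ge1$ be an integer and $A_i=\partial_{r_i}(\Sigma^p)$. In an orthonormal eigenbasis of $\Sigma$ on $L$, with eigenvalues $\lambda_j$,
$$|(A_i)_{jk}|\le p\max(\lambda_j,\lambda_k)^p\,|(M_i)_{jk}|.$$
Applying (14) to each eigenvector, we obtain
$$\sum_is_i^2\operatorname{tr}(A_i\Sigma A_i)\le2p^2\sum_j\lambda_j^{2p+1}\sum_{i,k}s_i^2(M_i)_{jk}^2\le Cp^2\beta(1+s_*^2)(\log N)\operatorname{tr}\Sigma^{2p+1}.\tag{16}$$

### D. Proof of Theorem 2

Define a vector-valued function of the true noise by
$$\Phi_i(w)=\Sigma(w)^p\,\tau_i(w;0).$$
For $u\in L$, we have $\Sigma(r+u)=\Sigma(r)$ and $\tau_i(r+u;0)=\tau_i(r;u_i)$. At $w=r+u$, therefore,
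$$\Phi_i=\Sigma^p\tau_i,\qquad\partial_{w_i}\Phi_i=\Sigma^p\partial_{r_i}\tau_i+A_i\tau_i.$$

The components of $w$ are independent. We can thus apply (8) in the variable $w_i$ to each component of $\Phi_i$, which gives
$$\sum_i\mathbb E_\mu\|\Phi_i\|^2\le C\sum_i\mathbb E_\mu\big[v_i''(w_i)\|\Phi_i\|^2+\|\partial_{w_i}\Phi_i\|^2\big].\tag{17}$$

We evaluate both sides by first conditioning on the slice. By (10) and Jensen's inequality, the left side is at least $\mathbb E\operatorname{tr}\Sigma^{2p+2}$. On the right, apply (12) and (13) to the rows of $\Sigma^p$, and apply (11) to the rows of $A_i$, followed by (16). With $m=2p+2$, the result is
$$\mathbb E\operatorname{tr}\Sigma^m\le C\beta m^2(\log N)\,\mathbb E\big[(1+s_*^2)\operatorname{tr}\Sigma^{m-1}\big].\tag{18}$$

By conditional Jensen, $\mathbb Es_i^{2m}\le\mathbb E|w_i-\mathbb Ew_i|^{2m}\le(Cm)^{2m}$. Thus both sides of (18) are finite, and $(\mathbb Es_*^{2m})^{1/m}\le CN^{1/m}m^2$. Also,
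$$\operatorname{tr}\Sigma^{m-1}\le N^{1/m}(\operatorname{tr}\Sigma^m)^{1-1/m}.$$
Hölder's inequality in (18) now gives
$$(\mathbb E\operatorname{tr}\Sigma^m)^{1/m}\le CN^{2/m}\beta m^4\log N.$$
Choose the smallest even $m\ge\max(4,\log(N/\delta))$. By Markov's inequality, $\|\Sigma\|\le C\beta\log^5(N/\delta)$ except with probability $e^{-m}\le\delta$. The range of $\Sigma$ is $L$, so the first assertion follows. The second follows from (4). ∎

## Appendix B

This appendix proves Lemma 4.

Let $I=(j,k]$, and consider the pairs $(x_j,h)$ of an initial state and a noise that give zero measurements on $I$. They form a linear space that projects onto $\mathcal K_I$. On this space, the map $(x_j,h)\mapsto(x_j,x_k)$ has kernel $\{0\}\times\mathcal L_I$. Hence $\dim\mathcal U_I\le2d$. By (7),
$$\mathcal W_I\oplus\mathcal U_I\oplus\mathcal C_I=\mathcal U_{I'}\oplus\mathcal U_{I''},$$
where the right side is $\mathbb R^I$ at a leaf. This proves the dimension bound. The two decompositions follow by induction, since $\mathcal K_I=L$ at the root.

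The scan element for $I$ is the affine set of triples $(x_j,\alpha,x_k)$ produced by all $(x_j,h)$ that agree with the observed measurements on $I$. Here $\alpha$ gives the coordinates of the projection of $h$ onto $\mathcal U_I$. To combine two halves, equate and eliminate their common state. This gives an affine set $\mathcal S$ of triples with $\alpha\in\mathcal U_{I'}\oplus\mathcal U_{I''}$. At a leaf, $\mathcal S$ is given directly by (1).

Let $\mathcal S_0$ be the direction space of $\mathcal S$, which corresponds to zero measurements. By the definitions,
$$\{\alpha:(0,\alpha,0)\in\mathcal S_0\}=\mathcal W_I,$$
and the projection of $\mathcal S_0$ onto $\alpha$ is $\mathcal W_I\oplus\mathcal U_I$. These determine all three bases. The $\mathcal C_I$-component of $\alpha$ is constant on $\mathcal S$. Since the true noise produces a point of $\mathcal S$, this component gives the numbers $\xi_a$. Keeping only the $\mathcal U_I$-component gives the element for $I$.

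Each node needs a constant number of matrix operations in dimension $O(d)$. Expressing its basis vectors in the coordinates of $\mathbb R^I$ takes one further matrix product per time step, all in parallel. Summing over the levels gives the stated cost. ∎

## Appendix C

This appendix proves Theorem 5. Conditioning every $\zeta_i$ on $[-R,R]$ changes $\mu$ by at most $\varepsilon/8$, so it adds at most $\varepsilon/4$ to the error. We work with the conditioned model.

### A. The scalar update

Put $\kappa_i=\sigma^2v_i''$. Differentiation of the convolution gives
$$\mathbb E[w_i-\zeta_i\mid w_i]=\sigma^2v_i'(w_i),\qquad\kappa_i=1-\sigma^{-2}\operatorname{Var}(\zeta_i\mid w_i).\tag{19}$$
Since $v_i$ is convex, $0\le\kappa_i\le1$. The conditional law of $\zeta_i$ is log-concave with variance at most $\sigma^2$, so its third central moment is $O(\sigma^3)$. One more differentiation gives $|\kappa_i'|\le C/\sigma$.

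Generate $\zeta_i=Q_i(w_i,U_i)$ with the conditional quantile function and a uniform variable $U_i$. The conditional laws of both $\zeta_i$ and $w_i-\zeta_i$ have increasing likelihood ratios in $w_i$. For the first this follows from the Gaussian factor, and for the second from log-concavity of $\nu_i$. Therefore both $Q_i(w_i,U_i)$ and $w_i-Q_i(w_i,U_i)$ are nondecreasing in $w_i$. This also holds when $\nu_i$ is a point mass.

### B. The stationary chain

By Theorem 2, outside a set of data of probability $\varepsilon/4$, the covariance $\Sigma=\operatorname{Cov}(w\mid y)$ has norm at most $C\sigma^{-2}\Lambda^5$. Fix such a $y$.

The posterior of $\Pi\zeta$ is log-concave with covariance $\Sigma-\sigma^2\Pi$. By (4), the number $K=C\sigma^{-2}\Lambda^6$ bounds both its Poincaré constant and $\|\Sigma\|$. Put $\alpha=\sigma^2/K\le1$.

For a function $f(w)$, the conditional mean $F=\mathbb E[f\mid\zeta]$ depends only on $\Pi\zeta$. Gaussian integration by parts gives $\sigma^2\|\nabla F\|^2\le\operatorname{Var}(f\mid\zeta)$. Hence
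$$\operatorname{Var}F\le\alpha^{-1}\,\mathbb E\operatorname{Var}(f\mid\zeta)=\alpha^{-1}(\operatorname{Var}f-\operatorname{Var}F).$$
The transition operator $P$ of the $w$-chain is self-adjoint and satisfies $\operatorname{Cov}(f,Pf)=\operatorname{Var}F\ge0$. Its spectral gap is therefore at least $\alpha/2$.

Let $\bar\kappa_i=\mathbb E_{\pi_y}\kappa_i(w_i)$. Call $w$ *good* if $|P^T\kappa_i(w)-\bar\kappa_i|\le\alpha/2$ for all $i$. Chebyshev's inequality gives
$$\pi_y(w\text{ is not good})\le4N\alpha^{-2}e^{-\alpha T}.\tag{20}$$
We take $T=\lceil C\Lambda/\alpha\rceil$ with $C$ large.

For $h\in L$, apply (5) to the constant field $h$ and the linear function $\langle h,w\rangle$. This gives the Cramér–Rao inequality $\|h\|^4\le(h^\top\Sigma h)\sum_ih_i^2\,\mathbb E_{\pi_y}v_i''$. Consequently,
$$\sum_i\bar\kappa_ih_i^2\ge\alpha\|h\|^2.\tag{21}$$

### C. Proof of Theorem 5

Run the algorithm $w^t$ and a stationary copy $\tilde w^t$ with the same $\gamma$ and $U_i$. Let $h^t=w^t-\tilde w^t\in L$. Initially, $\|h^0\|^2\le NR^2$.

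Let $r^t$ be the difference between the residuals $w-\zeta$ of the two copies after the scalar update. By monotonicity, $r_i^t$ lies between $0$ and $h_i^t$. Since $h^{t+1}=\Pi(h^t-r^t)$,
$$\|h^{t+1}-h^t\|^2\le\|r^t\|^2\le\langle h^t,r^t\rangle\le\|h^t\|^2-\|h^{t+1}\|^2.\tag{22}$$

Let $\mathbb E_t$ denote expectation given the history up to $(w^t,\tilde w^t)$. By (19), $\mathbb E_t[r_i^t]/h_i^t$ is the average of $\kappa_i$ between $\tilde w_i^t$ and $w_i^t$. If $|h_i^t|\ge4R$, this average is at least $1/2$, because the two values of $\zeta_i$ differ by at most $2R$. Otherwise it is at least $c\sigma\kappa_i(\tilde w_i^t)^2/R$, because $|\kappa_i'|\le C/\sigma$. Thus
$$\mathbb E_t\langle h^t,r^t\rangle\ge\frac{c\sigma}R\sum_i\kappa_i(\tilde w_i^t)^2(h_i^t)^2.\tag{23}$$

Put $\Delta=\|h^t\|^2-\mathbb E_t\|h^{t+T+1}\|^2$. By (22) and Cauchy–Schwarz, $\mathbb E_t\|h^{t+T}-h^t\|^2\le T\Delta$. Combining this with (23) at time $t+T$, and using $\kappa_i\le1$, gives
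$$\mathbb E_t\sum_i\kappa_i(\tilde w_i^{t+T})^2(h_i^t)^2\le C(R/\sigma+T)\Delta\le CT\Delta.$$
If $\tilde w^t$ is good and $h^t\ne0$, then Jensen's inequality and (21) bound the left side from below by
$$\frac{\big(\sum_iP^T\kappa_i(\tilde w^t)\,(h_i^t)^2\big)^2}{\|h^t\|^2}\ge\frac{\alpha^2}4\|h^t\|^2.$$
So $\Delta\ge\rho\|h^t\|^2$ at good points, where $\rho=c\alpha^2/T$. Since $\|h^t\|$ never increases, (20) gives
$$\mathbb E\|h^{j(T+1)}\|^2\le NR^2\big(e^{-\rho j}+4N\alpha^{-2}e^{-\alpha T}\big).$$
For $j=\lceil C\Lambda/\rho\rceil$, this is at most $(\sigma\varepsilon/2)^2$.

Given the preceding values of $\zeta$, the vectors $w^t$ and $\tilde w^t$ are Gaussian with covariance $\sigma^2\Pi$, and their means differ by $h^t$. Hence
$$\|\operatorname{law}(w^t)-\pi_y\|_{\rm TV}\le\mathbb E\|h^t\|/\sigma\le\varepsilon/2\quad\text{for }t\ge j(T+1).$$
The three errors sum to at most $\varepsilon$. The number of iterations is $O(\Lambda^3/\alpha^4)=O(\sigma^{-16}\Lambda^{27})$, and the cost follows from Section IV-A. ∎

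## Appendix D

This appendix proves Theorem 6. We may again assume smooth potentials. The algorithm has a fixed finite number of steps, and under the smoothing of Appendix A the prior converges in total variation and the acceptance probabilities converge pointwise. The error bound therefore passes to the limit.

For a unit vector $e$, put
$$X_e=\langle e,w-\mathbb Ew\rangle,\qquad S_e=\langle e,\nabla V(w)\rangle.$$
Regularity gives $|v_i'(t)|\le C\beta(1+|t|)$, and $\mathbb Ev_i'(w_i)=0$. Both quantities are thus sums of independent centered subexponential variables, so
$$\|X_e\|_{L^k(\mu)}+\|S_e\|_{L^k(\mu)}\le C\beta k,\qquad k\ge2.\tag{24}$$
The next two subsections take place in the coordinates of a single interval.

### A. Mixing of the Metropolis moves

Let $L'$ be the span of the free vectors, and let $P$ be one repetition of the inner loop in Fig. 2.

**Lemma 7.** *Let $\Gamma\ge\Lambda$. For suitable $b=C\beta\Gamma$, $K=C\beta\Gamma^6$, $\eta=c/b$ and $M=\lceil C\chi b^6K\Gamma\rceil$, every $f$ with $|f|\le1$ satisfies*
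$$\mathbb E_\mu\big(P^Mf-\mathbb E_\mu[f\mid w+L']\big)^2\le e^{-\Gamma}.$$

*Proof.* Call a free vector $e$ *bad* at $w$ if any of
$$S_e^2,\qquad\mathbb E[S_e^2\mid w+\mathbb Re],\qquad\mathbb E[X_e^2\mid w+\mathbb Re]$$
exceeds $b^2$. By (24), conditional Jensen and Markov's inequality, this has probability at most $3e^{-cb/\beta}$.

If $e$ is not bad, the conditional density $\varrho$ on the line $w+\mathbb Re$ has standard deviation $s\in[1/b,b]$. The lower bound is the Cramér–Rao inequality. Take two points $t,t'$ of the line at distance at most $\eta/4$. By (3), there is an interval of length $\eta/2$, within distance $\eta$ of both, on which $\varrho\ge c\max(\varrho(t),\varrho(t'))$. The Metropolis transitions from $t$ and $t'$ therefore overlap by a constant. Constant overlap at distance $\eta/4$, together with Cheeger constant at least $c/s$, gives spectral gap at least $c(\eta/s)^2\ge c/b^4$ by the standard conductance bound [24].

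Now fix a slice whose posterior $\pi$ has Poincaré constant at most $K$. Until (27), expectations are under $\pi$. Put
$$\mathcal E(f)=\mathbb E[f(f-Pf)],\qquad\vartheta=\sum_e\mathbb E\big[(1+S_e^2)1\{e\text{ bad}\}\big].$$
For a class $A$, let $\operatorname{Var}_A$ be the variance given all basis coordinates outside $A$. The coordinates in $A$ are then independent, because their supports are disjoint. A product of lazy reversible kernels has the smallest of their gaps. Hence
$$\sum_A\mathbb E\operatorname{Var}_Af\le C\chi b^4\mathcal E(f)+\vartheta.\tag{25}$$

By approximation, take $f$ smooth and compactly supported. Let $\psi$ be the field in (6) with $T=K$, and let $\psi^A$ be its projection onto the span of $A$. The function $\nabla^*\psi^A$ has mean zero given the coordinates outside $A$. Therefore
$$\tfrac12\operatorname{Var}f\le\mathbb E[f\nabla^*\psi]\le\Big(\sum_A\mathbb E\operatorname{Var}_Af\Big)^{1/2}\Big(\sum_A\mathbb E(\nabla^*\psi^A)^2\Big)^{1/2}.\tag{26}$$

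For distinct $e,e'$ in a class, $\partial_e\partial_{e'}V=0$. With $\psi_e=\langle e,\psi\rangle$, integration by parts gives
$$\mathbb E[\psi_e^2\partial_e^2V]=\mathbb E[S_e^2\psi_e^2-2S_e\psi_e\partial_e\psi_e]\le\mathbb E[2S_e^2\psi_e^2+(\partial_e\psi_e)^2].$$
Using (5), (6) and $\|\psi\|^2\le2K$, we obtain
$$\sum_A\mathbb E(\nabla^*\psi^A)^2\le2\,\mathbb E\|\nabla\psi\|_F^2+2\sum_e\mathbb E[S_e^2\psi_e^2]\le Cb^2K\operatorname{Var}f+4K\vartheta.$$
Insert this and (25) into (26). Whether or not $\operatorname{Var}f\le\vartheta$, it follows that
$$\operatorname{Var}f\le Cb^2K\big(\chi b^4\mathcal E(f)+\vartheta\big).\tag{27}$$

We now average over the slices. By Theorem 2, the excluded slices have probability at most $e^{-\Gamma}/4$. By (24) and Cauchy–Schwarz, the average of $\vartheta$ is at most $CN\beta^2e^{-cb/\beta}$. For a large enough constant in $b$, (27) gives the weak Poincaré inequality
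$$\mathbb E_\mu\operatorname{Var}(f\mid w+L')\le C\chi b^6K\,\mathbb E_\mu[f(f-Pf)]+e^{-\Gamma}/2.$$
The operator $P$ is positive semidefinite and preserves both the slices and the bound $|f|\le1$. Each application of $P$ thus decreases the left side by at least $\mathbb E_\mu[f(f-Pf)]$. Iterating $M$ times proves the lemma. ∎

### B. Imposing one constraint

Put $\delta=\varepsilon/(3N)$.

**Lemma 8.** *Let $a\perp L'$ be a unit vector and $L''=L'\oplus\mathbb Ra$. Let $w^*\sim\mu$, and let $w$ be a conditionally independent posterior draw on $w^*+L''$. Then the law of $\tilde w=w+\langle a,w^*-w\rangle a$ is $f\mu$ plus a nonnegative measure of mass at most $\delta$, where $0\le f\le e^{\Gamma_0}$ and $\Gamma_0=C\beta^3\Lambda^3$.*

*Proof.* Put $t=\langle a,w^*-w\rangle$ and $b_0=C\beta\Lambda$. By (24), except with probability $\delta/2$, we have $|t|\le b_0$ and $\mathbb E[S_a^2\mid w+L'']\le b_0^2$. Under the latter condition, the log-concave density of $t$ given $w$ has standard deviation at least $1/b_0$, by the Cramér–Rao inequality. That density is then at most $Cb_0$.

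For $s=\pm b_0$, the quantity $V(w+sa)-V(w)-sS_a$ is a sum of independent nonnegative terms. By regularity, the $i$th term is at most $2\beta b_0^2|a_i|$. Its mean is at most $C\beta b_0^2a_i^2$, since $\sup_{t'}\mathbb Ev_i''(w_i+t')\le C\beta$. Hoeffding's inequality, (24) and convexity show that, except with probability $\delta/2$,
$$\sup_{|s|\le b_0}V(w+sa)-V(w)\le C\beta b_0^2\Lambda.$$

Discard these exceptional events. The remaining part of the law of $\tilde w$ has density at $z$ at most
$$Cb_0\int_{-b_0}^{b_0}e^{-V(z-ta)}\,1\{z-ta\text{ is not discarded}\}\,\mathrm dt\le Cb_0^2\,e^{C\beta b_0^2\Lambda}\,e^{-V(z)}.$$
This is at most $e^{\Gamma_0}e^{-V(z)}$. ∎

### C. Proof of Theorem 6

Use Lemma 7 with $\Gamma=2\Gamma_0+2\log(1/\delta)$. Then $\eta$ and $M$ have the stated orders. A *stage* consists of imposing one constraint and making the following $M$ moves.

Suppose first that a stage starts from an exact posterior draw, as in Lemma 8. The slice $\tilde w+L'=w^*+L'$ has the correct law. Hence $\mathbb E_\mu[f\mid w+L']$ is at most one and has mean at least $1-\delta$. By reversibility, the moves turn $f\mu$ into $(P^Mf)\mu$. Lemma 7 gives
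$$\big\|P^Mf-\mathbb E_\mu[f\mid w+L']\big\|_{L^1(\mu)}\le e^{\Gamma_0-\Gamma/2}=\delta.$$
The output of the stage is therefore within $3\delta$ of $\mu$.

Stages in disjoint intervals commute, so we may analyze them one after another, level by level. At any point, let $L_0\subseteq\mathbb R^N$ be the orthogonal complement of the constraints imposed so far. The current $w$ lies in $w^*+L_0$ and depends on $w^*$ only through this slice. Consequently, the distance of $(w^*,w)$ from a pair of conditionally independent posterior draws equals $\|\operatorname{law}(w)-\mu\|_{\rm TV}$.

No imposed constraint crosses the boundary of the interval being processed. For the exact pair, that interval is thus independent of the other coordinates, and the estimate for a single stage applies. The error is initially zero and grows by at most $3\delta$ per stage. There are at most $N$ stages, and at the end $L_0=L$. This proves (2).

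At most $\chi$ stages run in series, and each has $M$ moves. One move, over all intervals of a level, has work $O(nd)$ and span $O(\log(nd))$. The sampler thus has work $O(nd\chi M)$ and span $O(\chi M\log(nd))$. The scan adds work $O(nd^3\log n)$ and span $O(d^2\log n)$. ∎
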